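# How Many Global Aggregations Does Hybrid Federated Learning Need? A Fourth-Root Law for Non-Convex Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid federated learning uses device-to-device (D2D) consensus inside clusters to make global aggregations rarer. We determine how rare they can be. Let the global loss be $\mu$-strongly convex with condition number $\kappa$, and let the cluster losses have gradient diversity $\delta$ and curvature at least $-\nu$. With $D=\delta^2/(\mu\varepsilon)$ and $J=\sqrt{1+\nu/\mu}$, the minimax number of aggregations for accuracy $\varepsilon$ is
$$\min\big\{D,\ \sqrt{JD},\ \sqrt\kappa\,\ln(2+JD/\kappa)\big\},$$
up to a factor polylogarithmic in $J$. In the middle regime, non-convex clusters therefore cost a factor $(1+\nu/\mu)^{1/4}$, although the global problem is convex. When no local convexity is assumed, as in the analysis of two timescale hybrid federated learning, the formula is tight up to constants. The upper bound is attained by a protocol that removes the bias of local training with aggregations of random depth. The lower bound holds for all randomized protocols, with any fixed amount of local work and messages of any size.

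## I. Introduction

In federated learning, devices train on their own data and a server combines the results. The uplink is often the expensive resource. Lin, Hosseinalipour, Azam, Brinton and Michelusi [1], [2] proposed *two timescale hybrid federated learning* (TT-HF) to relieve it. Devices form consensus over D2D links within clusters, and the server hears from one device per cluster.

Two features distinguish their assumptions. Gradient diversity is bounded only across clusters, and only the global loss has to be convex. They prove an $\mathcal O(1/t)$ rate and argue that consensus allows fewer global aggregations. This leaves the main design question open: *if clusters compute and communicate internally as much as they like, how many aggregations remain necessary?*

We answer this question for every degree of cluster non-convexity, from convex clusters to the unrestricted clusters of [1].

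**Related Work:** We use the notation of the abstract. With at least two local steps per aggregation, the bound of [1] needs $\Omega(\kappa^2D)$ aggregations to certify a small error $\varepsilon$. Later semi-decentralized methods add gradient tracking or change the broadcast rule [3]–[5].

For convex local losses with bounded diversity, local SGD needs $\tilde{\mathcal O}(\sqrt{\kappa D})$ rounds [6], and a local phase followed by acceleration needs $\tilde{\mathcal O}(\sqrt\kappa)$ [7]. The recent analyses [8], [9] also keep local convexity. The $\varepsilon^{-1/2}$ dependence at the convex endpoint $\nu=0$ is known from nonsmooth distributed optimization [10], [11]. Our contribution is the dependence on $\nu$.

Hessian similarity [12] can accommodate non-convex components, but it is a different assumption. Katyusha X [13] minimizes convex sums of non-convex functions, and a fourth root of the negative curvature appears in its gradient complexity. We know of no earlier matching bounds on rounds for non-convex local losses with a convex average and bounded gradient diversity.

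Our protocol combines progressive hedging [14], accelerated stochastic approximation [15] and randomized multilevel debiasing [16]. Asi et al. [17] previously applied such debiasing to gradients of Moreau envelopes. Our lower bounds build on alternating chains [10], max-type hard functions [18], [19], random embeddings [20] and an information recursion in the spirit of [21].

**Summary of Contributions:** We develop *debiased hybrid federated learning* (DB-HF) (Sec. II) and bound its number of aggregations (Sec. III). We then prove a nearly matching lower bound for all protocols (Sec. IV). The main new ingredient is a pair of weakly convex losses with a convex average, for which only logarithmically many segments of a long chain contribute to the gradient diversity at any point.

## II. System Model and Learning Architecture

### A. Edge Network Model

There are $I$ devices in clusters $\mathcal S_1,\dots,\mathcal S_N$, each with a connected D2D graph. Cluster $c$ has weight $\varrho_c=|\mathcal S_c|/I$. We assume $\varrho_c\le2/3$ for all $c$.

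A *protocol with $K$ aggregations* runs for $K+1$ intervals of $\tau$ steps. In a step, every device draws one stochastic gradient at a point of its choice, and the devices of each cluster then communicate freely. Between intervals, one device per cluster uploads a message and the server broadcasts a message. At the end, one cluster outputs a model. Queries, messages and the output are arbitrary measurable functions of the available information and a shared random seed.

Full participation would add nothing, since a device can upload all that its cluster knows. Event-triggered aggregation is also covered: clusters can run each interval to a fixed maximal length and later discard the steps after the first trigger.

### B. Machine Learning Task

Device $i$ has a loss $F_i:\mathbb R^M\to\mathbb R$. The cluster loss $\hat F_c$ is the average of $F_i$ over $\mathcal S_c$. The global loss is $F=\sum_c\varrho_c\hat F_c$, with minimum value $F^*$.

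**Assumption 1.** $F$ is $\mu$-strongly convex and every $F_i$ is $\beta$-smooth. Stochastic gradients are unbiased given the past and have variance at most $\sigma^2$, where $\sigma>0$.

**Definition 1 (Gradient Diversity).** The clusters have diversity $\delta>0$ if $\|\nabla\hat F_c(w)-\nabla F(w)\|\le\delta$ for all $c$ and $w$.

**Definition 2 (Cluster Non-Convexity).** The clusters have non-convexity $\nu\in[0,\beta]$ if every $\hat F_c$ is $\nu$-weakly convex, that is, $\hat F_c+\frac\nu2\|\cdot\|^2$ is convex.

The value $\nu=\beta$ imposes no restriction and gives the setting of [1]. We also fix a bound $\|\nabla F(0)\|\le G$ with $G\ge\delta$. It affects only the amount of local work.

**Definition 3.** $K^*(\varepsilon)$ is the least $K$ for which there is a $\tau$ with the following property. In every dimension $M$, some protocol with $K$ aggregations achieves $F(\hat w)-F^*\le\varepsilon$ with probability at least $2/3$ on every instance with the above parameters.

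Throughout,
$$\kappa=\frac\beta\mu,\qquad D=\frac{\delta^2}{\mu\varepsilon},\qquad J=\sqrt{1+\frac\nu\mu},\qquad\Lambda=1+\ln J,$$
$$\bar K=\min\big\{D,\ \sqrt{JD},\ \sqrt\kappa\,\ln(2+JD/\kappa)\big\}.\tag{1}$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide absolute constants.

### C. DB-HF: Debiased Hybrid Federated Learning

We describe DB-HF as if each cluster could evaluate its own gradient and solve its own strongly convex subproblems exactly. Appendix D removes this idealization.

Let $\lambda=\nu+\mu=\mu J^2$. For a point $y$, put
$$f_c=\hat F_c+\tfrac\lambda2\|\cdot-y\|^2,\qquad f=\sum_c\varrho_cf_c,\qquad P(y)=\arg\min f,\qquad F_\lambda(y)=\min f.$$
Each $f_c$ is strongly convex. The Moreau envelope $F_\lambda\le F$ is $\lambda$-smooth and $(\mu/2)$-strongly convex. It has minimum $F^*$ and gradient $\lambda(y-P(y))$. Cluster 1 minimizes $F_\lambda$ and consults the other clusters at random times.

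**Proximal levels:** The point $P(y)$ can be approximated at a range of costs.

**Lemma 1.** *There are points $P_0(y),P_1(y),\dots$ such that*
$$f(P_i(y))-F_\lambda(y)\le\frac{\delta^2}{2\lambda4^i},\qquad\|P_i(y)-P(y)\|\le\frac{\delta}{\lambda2^i}.$$
*Cluster 1 computes $P_0(y)$ alone. Computing $P_1(y),\dots,P_i(y)$ takes at most $8\cdot2^i$ aggregations.*

The construction is in Appendix B. Each message contains at most two vectors in $\mathbb R^M$.

**Debiasing:** Write $g_i=\lambda(y-P_i(y))$. Given a variance target $V$, let $i\ge0$ be the least integer with $\delta^24^{-i}\le V$, and let $\vartheta=\min\{1,\delta^2/V\}$. Return
$$g=\begin{cases}g_i&\text{with probability }1-\vartheta,\\[2pt] g_i+\dfrac{3^l}{2\vartheta}\,(g_{i+l}-g_{i+l-1})&\text{with probability }2\vartheta\,3^{-l},\quad l\ge1.\end{cases}\tag{2}$$

**Accelerated stage:** For a $\beta'$-smooth and $\mu'$-strongly convex function, set $z_0=x_0$ and $A_t=t+2\sqrt{\beta'/\mu'}$. For $t=1,\dots,n=\lceil12\sqrt{\beta'/\mu'}\rceil$, compute
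$$y_t=x_{t-1}+\frac{z_{t-1}-x_{t-1}}{A_t},\qquad z_t=z_{t-1}-\frac{g(y_t)}{\sqrt{\beta'\mu'}},\qquad x_t=x_{t-1}+\frac{z_t-x_{t-1}}{A_t},\tag{3}$$
where $g(y_t)$ estimates the gradient at $y_t$. The stage returns $x_n$.

**Algorithm 1: DB-HF.** The inputs are $\varepsilon$ and a switching accuracy $\varepsilon_1\ge\varepsilon/20$.

1. Set $x=0$ and $E=2^j\varepsilon_1$, for the least $j\ge0$ with $E\ge G^2/(2\mu)$.
2. While $E>\varepsilon_1$, cluster 1 updates $x$ by a stage on $F_\lambda$ and halves $E$. The stage uses $(\beta',\mu')=(\lambda,\mu/2)$ and the estimator (2) with $V=\mu JE/80$.
3. Replace $x$ by $P_i(x)$, for the least $i$ with $\delta^2/(2\lambda4^i)\le\varepsilon_1$.
4. Run $\lceil\log_4(20\varepsilon_1/\varepsilon)\rceil$ stages on $F$, using one aggregation per gradient. Output the result.

## III. Convergence Analysis of DB-HF

### A. The Cost of an Unbiased Gradient

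**Proposition 1.** *The estimator (2) has mean $\nabla F_\lambda(y)$ and variance at most $14V$. Its expected number of aggregations is at most $64\min\{\delta^2/V,\ \delta/\sqrt V\}$.*

*Sketch of Proof:* Each level doubles the cost and divides the squared error by four. Probabilities proportional to $3^{-l}$ make both series converge (see Appendix C). ∎

### B. Number of Global Aggregations

**Theorem 1.** *With a suitable $\varepsilon_1$, DB-HF reaches accuracy $\varepsilon$ with probability at least $2/3$ within $\mathcal O(\bar K)$ aggregations. Hence $K^*(\varepsilon)\lesssim\bar K$.*

*Sketch of Proof:* A stage on $F_\lambda$ has $\mathcal O(J)$ steps, and it halves an error $E$ if the variance is $\mathcal O(\mu JE)$. Proposition 1 gives the cost of that variance. When a halving would cost more than $\sqrt\kappa$ aggregations, the protocol switches to $F$ (see Appendix D). ∎

Debiasing is the source of the fourth root. A stage tolerates zero-mean errors of size $\sqrt{\mu JE}$, whereas a persistent bias must be of size $\sqrt{\mu E}$. Reaching the latter precision with Lemma 1 at every step would cost order $J\sqrt D$ aggregations instead of $\sqrt{JD}$.

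## IV. Lower Bounds for All Protocols

### A. Reduction to Alternating Pairs

Since $\varrho_c\le2/3$, the clusters can be divided into two groups with total weights $p_1,p_2\in[1/3,2/3]$. Let $\mathcal V_i\subseteq\mathbb R^n$ be the span of the first $i$ coordinate vectors.

**Definition 4.** Functions $f_1,f_2:\mathbb R^n\to\mathbb R$, with $f=p_1f_1+p_2f_2$, form an *alternating pair* of length $R\ge2$ and parameters $(\mu_0,L,\nu_0,\delta_0,\gamma)$ if:

- (a) each $f_a$ is $L$-smooth and $\nu_0$-weakly convex, and $f$ is convex;
- (b) $\|\nabla f_1-\nabla f_2\|\le\delta_0$ everywhere, and $\|\nabla f(0)\|\le\delta_0$;
- (c) there are $i_1<\dots<i_R$ such that $\nabla f_a$ maps $\mathcal V_{i_r}$ into itself whenever $r\not\equiv a\pmod2$;
- (d) on $\mathcal V_{i_{R-1}}$, the function $f+\frac{\mu_0}2\|\cdot\|^2$ exceeds its global minimum by at least $\gamma$.

**Proposition 2.** *There is an absolute constant $C$ with the following property. If an alternating pair of length $R$ satisfies*
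$$\kappa\ge C\Big(1+\frac L{\mu_0}\Big),\qquad\frac\nu\mu\ge\frac{\nu_0}{\mu_0},\qquad D\ge\frac{C\delta_0^2}{\mu_0\gamma},$$
*then $K^*(\varepsilon)\ge R-2$.*

*Sketch of Proof:* We embed the pair along random directions. By (c), each aggregation unlocks one more subspace. Gaussian gradient noise of any positive size keeps the information leaked about later directions bounded as the dimension grows (see Appendix E). ∎

### B. Hard Pairs

**Proposition 3.** *Let $m\ge1$ be an integer, let $k\ge1$ be odd, and put $\ell=\ln(1+40m)$. There is an alternating pair of length $m(k+1)$ with*
$$\frac{\nu_0}{\mu_0}\lesssim m^2,\qquad\frac L{\mu_0}\lesssim k^2m^2\sqrt\ell,\qquad\frac{\delta_0^2}{\mu_0\gamma}\lesssim k^2m\,\ell.$$

*Sketch of Proof:* The chain has $m$ segments, and the two groups hold alternate links. In the usual convex chain, all links can be under tension at once, and each contributes to the diversity. We add a shared spring across each segment, which takes over the tension once the segment is discovered. A concave term cancels the spring until then. Restricting to monotone vectors bounds the remaining tension by a telescoping logarithm. Each group's loss is then smoothed separately, and the main work is to show that their average stays convex (see Appendix F). ∎

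Two simpler pairs handle the endpoints.

**Proposition 4.** *For all integers $b,R\ge2$, there are alternating pairs of length $R$ with $L/\mu_0\lesssim b^2$ of each of the following kinds:*

1. *$\nu_0=0$ and $\delta_0^2/(\mu_0\gamma)\lesssim b^2e^{4R/b}$;*
2. *$\nu_0/\mu_0\lesssim b^2$ and $\delta_0^2/(\mu_0\gamma)\lesssim b\,e^{4R/b}$.*

The proof is in Appendix G.

### C. The Minimax Number of Aggregations

**Theorem 2.** *If $\kappa$ and $D$ exceed an absolute constant, then for all $\nu\in[0,\beta]$ and $\sigma>0$,*
$$\bar K/\Lambda^{3/2}\ \lesssim\ K^*(\varepsilon)\ \lesssim\ \bar K.$$
*Moreover, $K^*(\varepsilon)\asymp\bar K$ if $\nu\le\mu$, if $D\le J$, or if $\nu=\beta$. In particular, under the assumptions of [1],*
$$K^*(\varepsilon)\asymp\min\Big\{\frac{\delta^2}{\mu\varepsilon},\ \sqrt\kappa\,\ln\Big(2+\frac{\delta^2}{\mu\varepsilon\sqrt\kappa}\Big)\Big\}.$$

*Sketch of Proof:* In the middle regime, take $m\asymp J$ and $k\asymp\sqrt{D/(J\Lambda)}$ in Proposition 3. Proposition 4 supplies the other cases (see Appendix H). ∎

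**Remark 1 (What D2D communication saves).** The star topology is the case of singleton clusters. Clustering changes (1) only by replacing the device-level values of $\delta$ and $\nu$ with cluster-level values. Suppose it divides $\delta$ by $u$ and $1+\nu/\mu$ by $v$. Within each regime, the effect on $\bar K$ is as follows.

| Regime | Order of $\bar K$ | Effect of clustering |
|---|---|---|
| $D\le J$ | $\delta^2/(\mu\varepsilon)$ | divided by $u^2$ |
| $J\le D\le\kappa/J$ | $(1+\nu/\mu)^{1/4}\,\delta/\sqrt{\mu\varepsilon}$ | divided by $uv^{1/4}$ |
| $D\ge\kappa/J$ | $\sqrt\kappa\,\ln(2+JD/\kappa)$ | only the logarithm changes |

For example, take $J=\kappa^{1/4}$ and $D=\kappa^{1/2}$. The optimum is $\tilde\Theta(\kappa^{3/8})$. Accelerated aggregation of gradients uses $\tilde{\mathcal O}(\kappa^{1/2})$ rounds, and convex clusters would need $\Theta(\kappa^{1/4})$.

## V. Conclusion

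We characterized the number of global aggregations that hybrid federated learning needs. Beyond the condition number and the accuracy, it depends on two properties of the clusters: their gradient diversity and their non-convexity. The characterization is exact up to constants for convex clusters and for the setting of TT-HF. Between these cases, a factor $\mathcal O(\Lambda^{3/2})$ remains. We have not optimized the amount of local work, and the lower bound concerns high dimension.

## Appendix A: Preliminaries

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, vanishes on $[3,\infty)$ and has $|\chi'|\le2$.

**Fact 1.** *Let $\varphi$ be continuously differentiable and $\nu'$-weakly convex on a compact convex set $\mathcal C\ni0$, and let $L\ge2\nu'$. Put $f(x)=\min_{y\in\mathcal C}\{\varphi(y)+\frac L2\|x-y\|^2\}$, with minimizer $y(x)$. Then:*

- *$\nabla f(x)=L(x-y(x))$, and $f$ is $L$-smooth and $2\nu'$-weakly convex;*
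- *$\|\nabla f(0)\|\le2\|\nabla\varphi(0)\|$;*
- *if two such functions $\varphi$ have gradients differing by at most $h$ on $\mathcal C$, their minimizers $y(x)$ differ by at most $2h/L$.*

*Proof.* The objective is $(L-\nu')$-strongly convex in $y$, and $L-\nu'\ge L/2$. Danskin's theorem gives the gradient, and strong convexity gives the last two items. Adding the optimality conditions at two points gives $\langle\Delta x,\Delta y\rangle\ge(1-\nu'/L)\|\Delta y\|^2$. Hence $\|\Delta x-\Delta y\|\le\|\Delta x\|$ and $\|\Delta y\|\le(1+2\nu'/L)\|\Delta x\|$. These inequalities give smoothness and weak convexity. ∎

**Fact 2.** *If $u$ and $t>0$ are affine along a line, then $\frac12(u^2/t)''=(u'-ut'/t)^2/t$. In particular, $u^2/t$ and $u_+^2/t$ are convex.*

## Appendix B: Proof of Lemma 1

The function $f$ is $\lambda$-strongly convex, so the first bound implies the second. Let $P_0=\arg\min f_1$. Then $\|\nabla f(P_0)\|\le\delta$, which proves the case $i=0$. One aggregation distributes $y$ and $P_0$.

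Given $P_i$, put $r=\delta/(\lambda2^i)$, $\theta=\delta/r$ and $m=8\cdot2^i$. Equip tuples $X=(X_c)_c$ with the inner product $\sum_c\varrho_c\langle X_c,X'_c\rangle$, and identify vectors with constant tuples. Let $\Pi$ be the averaging projection and $\Pi^\perp$ its complement. Starting from $Z^1=P_i$, iterate
$$X^t_c=\arg\min_x\Big\{f_c(x)+\frac\theta2\|x-Z^t_c\|^2\Big\},\qquad Z^{t+1}=\Pi X^t+\Pi^\perp(Z^t-X^t).$$
Each iteration needs one aggregation, to compute $\Pi X^t$. Put $\bar X=\frac1m\sum_{t\le m}X^t$ and $P_{i+1}=\Pi\bar X$.

The function $\Phi(X)=\sum_c\varrho_cf_c(X_c)$ is convex, with gradient $\theta(Z^t-X^t)$ at $X^t$. Splitting inner products along $\Pi$ and $\Pi^\perp$ gives
$$\begin{aligned}\Phi(X^t)-f(P)&\le\theta\langle Z^t-X^t,X^t-P\rangle=\theta\langle Z^t-Z^{t+1},Z^{t+1}-P\rangle\\&\le\tfrac\theta2\big(\|Z^t-P\|^2-\|Z^{t+1}-P\|^2\big).\end{aligned}$$
Since $\Pi^\perp Z^{m+1}=-m\Pi^\perp\bar X$, averaging over $t$ yields
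$$\Phi(\bar X)-f(P)\le\frac{\theta r^2}{2m}-\frac{\theta m}2\|\Pi^\perp\bar X\|^2.$$
The functions $f_c-f$ are $\delta$-Lipschitz and have weighted sum zero. Therefore
$$f(P_{i+1})\le\sum_c\varrho_cf(\bar X_c)\le\Phi(\bar X)+\delta\|\Pi^\perp\bar X\|.$$
Combining the two bounds,
$$f(P_{i+1})-f(P)\le\frac{\theta r^2}{2m}+\frac{\delta^2}{2\theta m}=\frac{\delta r}m=\frac{\delta^2}{2\lambda4^{i+1}}.$$
The cost through level $i$ is $1+8(2^i-1)\le8\cdot2^i$. ∎

## Appendix C: Proof of Proposition 1

Lemma 1 gives $\|g_j-\nabla F_\lambda(y)\|\le\delta2^{-j}$. The mean of (2) therefore telescopes to $\nabla F_\lambda(y)$. The variance is at most
$$\mathbb E\|g-g_i\|^2\le\sum_{l\ge1}\frac{3^l}{2\vartheta}\cdot9\delta^24^{-i-l}=\frac{27}2\cdot\frac{\delta^24^{-i}}\vartheta\le14V.$$
If $\vartheta<1$, then $i=0$ and the first branch of (2) needs no aggregation. The expected cost is thus at most
$$\sum_{l\ge1}2\vartheta3^{-l}\cdot8\cdot2^{i+l}=32\vartheta2^i.$$
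This equals $32\delta^2/V$ when $V\ge\delta^2$, and it is at most $64\delta/\sqrt V$ otherwise. ∎

## Appendix D: Proof of Theorem 1

**(Part I) One stage.** Let $\Psi$ be the function in (3), with minimizer $x^*$ and minimum $\Psi^*$. Suppose the estimates are unbiased with variance at most $V'$. Put $L=\sqrt{\beta'\mu'}$, so that $\beta'/(2A_t)\le L/4$. Smoothness and convexity give
$$A_t\Psi(x_t)\le A_{t-1}\Psi(x_{t-1})+\Psi^*+\langle\nabla\Psi(y_t),z_t-x^*\rangle+\tfrac L4\|z_t-z_{t-1}\|^2.$$
The update of $z_t$ gives
$$\langle g(y_t),z_t-x^*\rangle=\tfrac L2\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-z_{t-1}\|^2\big).$$
The error $\xi_t=g(y_t)-\nabla\Psi(y_t)$ satisfies $\mathbb E\langle\xi_t,z_{t-1}-x^*\rangle=0$ and
$$-\langle\xi_t,z_t-z_{t-1}\rangle\le\|\xi_t\|^2/L+\tfrac L4\|z_t-z_{t-1}\|^2.$$
Sum over $t$, use $\frac L2\|x_0-x^*\|^2\le\sqrt{\beta'/\mu'}\,(\Psi(x_0)-\Psi^*)$, and divide by $A_n\ge n$. This yields
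$$\mathbb E\,\Psi(x_n)-\Psi^*\le\tfrac14\big(\mathbb E\,\Psi(x_0)-\Psi^*\big)+V'/\sqrt{\beta'\mu'}.\tag{4}$$

**(Part II) Accuracy and cost.** In step 2 of Algorithm 1, $V'=14\mu JE/80$ and $\sqrt{\beta'\mu'}=\mu J/\sqrt2$. By (4), the bound $\mathbb EF_\lambda(x)-F^*\le E$ is maintained. After step 3 we have $\mathbb EF(x)-F^*\le2\varepsilon_1$. After step 4 this gap is at most $\varepsilon/10$.

By Proposition 1, the stage at level $E$ has expected cost
$$\mathcal O\Big(\min\Big\{\frac{\delta^2}{\mu E},\ \sqrt{\frac{J\delta^2}{\mu E}}\Big\}\Big).$$
These costs sum geometrically to $\mathcal O(\min\{D_1,\sqrt{JD_1}\})$, where $D_1=\delta^2/(\mu\varepsilon_1)$. Step 3 is free if $D_1\le2$ and costs $\mathcal O(\sqrt{D_1})$ otherwise.

The choice $\varepsilon_1=\varepsilon/20$ makes step 4 empty and gives the first two terms of (1). The choice $\varepsilon_1=\max\{\varepsilon/20,\ J\delta^2/(\mu\kappa)\}$ gives the third.

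Abort the protocol if it would exceed 20 times its expected cost. By Markov's inequality, it finishes with gap at most $\varepsilon/2$ with probability at least $1-\frac1{20}-\frac15=\frac34$.

**(Part III) Finite local work.** Only finitely many outcomes of the draws in (2) avoid an abort. For each outcome, the protocol is a finite composition of linear maps, cluster gradients and solutions of cluster subproblems. Their Lipschitz constants and the norms of their arguments are bounded in terms of the parameters, independently of $M$.

A cluster can average mini-batch gradients exactly along a spanning tree. It can therefore approximate each gradient, and the solution of each smooth strongly convex subproblem, to any mean-square accuracy in a number of steps independent of $M$. For large enough $\tau$, these errors change the final loss by at most $\varepsilon/2$, except with probability $1/20$. The success probability is at least $7/10$. ∎

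## Appendix E: Proof of Proposition 2

Rescaling the argument and the value of a pair preserves the three ratios in the statement. We may thus assume $\mu_0=\mu$ and $\delta_0=\delta/7$, and then $\gamma\ge2\varepsilon$ for $C\ge98$. Subtract constants so that $f_a(0)=0$.

**(Part I) The instance.** Let $M=nM_0$, and split $\mathbb R^M$ into $n$ blocks of dimension $M_0$. Draw independent unit vectors $u_1,\dots,u_n$, with $u_i$ uniform in block $i$. Let $U$ be the matrix with these columns. Choose $B$ so that
$$B\ge\max_a\|\nabla f_a(0)\|/L,\qquad B\ge\delta/\mu,\qquad\mu B^2/2>\varepsilon.$$
Every device in group $a$ receives the loss
$$F^{(a)}_U(w)=\chi(\|w\|/B)\,f_a(U^\top w)+C_1L(\|w\|-B)_+^2+\tfrac\mu2\|w\|^2.$$
Its oracle adds independent $\mathcal N(0,\sigma^2M^{-1}\mathrm{Id})$ noise to the gradient.

On the ball of radius $3B$, we have $\|\nabla f_a\|\le4LB$ and $|f_a|\le12LB^2$. The first term is therefore $C_1L$-smooth for an absolute constant $C_1$, which we fix. For $\|w\|\ge2B$, the second term has Hessian at least $C_1L$, so the first two terms have a positive semidefinite total Hessian almost everywhere in that region. For $\|w\|\le2B$, the cutoff equals one.

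It follows that $F^{(a)}_U$ is $\nu$-weakly convex and $\beta$-smooth, and that $F$ is $\mu$-strongly convex. Since $|f_1(x)-f_2(x)|\le\delta_0\|x\|$, the diversity is at most $7\delta_0=\delta$. Also $\|\nabla F(0)\|\le\delta\le G$. The instance is admissible.

**(Part II) Little information leaks.** Consider a protocol with $K\le R-3$ aggregations and any fixed $\tau$. Let $\mathbb P$ be the joint law of $U$, the seed and the oracle replies.

Define a second law $\mathbb Q$ as follows. In interval $r\in\{0,\dots,K\}$, condition (c) provides $s\in\{i_{r+1},i_{r+2}\}$ such that $\nabla f_a$ preserves $\mathcal V_s$. Under $\mathbb Q$, group $a$ receives noisy gradients of $F^{(a)}_{U_s}$ in this interval. Here $U_s$ is $U$ with the columns after the $s$th set to zero.

For a query $w$ of this group and interval, let
$$Y=\mathbf 1\{\|w\|\le3B\}\sum_{i>s}\langle u_i,w\rangle^2.$$
By (c), $U_s\nabla f_a(U_s^\top w)=U\nabla f_a(U_s^\top w)$. The means of the reply under the two laws therefore differ by at most $9L\sqrt Y$.

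Under $\mathbb Q$, every reply available to the querying cluster depends on $U$ only through $u_1,\dots,u_s$. Hence $w$ is independent of the later columns. For a fixed $w$, the even moments of $\sqrt{M_0}\langle u_i,w\rangle$ are at most those of a centered Gaussian whose variance is the squared norm of block $i$ of $w$. Thus
$$\mathbb E_{\mathbb Q}\exp\big(M_0Y/(36B^2)\big)\le\sqrt2.$$
Order the queries by time. Let $\mathrm{KL}_t$ be the divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ for $U$, the seed and the first $t$ replies. The Donsker–Varadhan inequality gives, for query $t$,
$$\mathbb E_{\mathbb P}Y\le36B^2(\mathrm{KL}_{t-1}+1)/M_0.\tag{5}$$
The chain rule gives
$$\mathrm{KL}_t-\mathrm{KL}_{t-1}\le\frac{81L^2M}{2\sigma^2}\,\mathbb E_{\mathbb P}Y\le\frac{1458\,nL^2B^2}{\sigma^2}\,(\mathrm{KL}_{t-1}+1).$$
There are $I\tau(K+1)$ queries, so the final divergence is bounded independently of $M_0$.

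**(Part III) The output.** The argument for (5) also applies to the output $\hat w$, with $s=i_{R-1}\ge i_{K+2}$. Its variable $Y$ therefore tends to zero in probability as $M_0\to\infty$, uniformly over protocols.

The minimizers of $F$ and of $f+\frac\mu2\|\cdot\|^2$ have norm at most $\delta/\mu\le B$. If $\|\hat w\|>2B$, strong convexity gives a gap above $\varepsilon$. Otherwise,
$$F(\hat w)-F^*\ge\big(f+\tfrac\mu2\|\cdot\|^2\big)(U^\top\hat w)-\min\big(f+\tfrac\mu2\|\cdot\|^2\big),$$
and $U^\top\hat w$ is at distance $\sqrt Y$ from $\mathcal V_{i_{R-1}}$. By (d) and uniform continuity on the ball, the gap exceeds $\varepsilon$ with probability tending to one. For large $M_0$, some fixed $U$ therefore defeats the protocol. ∎

## Appendix F: Proof of Proposition 3

**(Part I) Construction.** Let $n=(2m+1)k$, and divide the coordinates into $2m+1$ consecutive blocks of length $k$. For $j\le m+1$, let $z_j(y)$ be the mean of $y$ over block $2j-1$. For $j\le m$, put $d_j=z_j-z_{j+1}$. Telescoping gives
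$$d_j(y)=\sum_{i<n}\omega_{ji}(y_i-y_{i+1}),\qquad\omega_{ji}\ge0,\quad\sum_i\omega_{ji}=2k,\quad\sum_j\omega_{ji}\le1.$$
Let $q^a_j(y)$ be the part of this sum with $i\equiv a\pmod2$, so that $d_j=q^1_j+q^2_j$. By the Cauchy–Schwarz inequality, every $e\in\mathbb R^n$ satisfies
$$\sum_jq^a_j(e)^2\le8k\|e\|^2,\qquad\sum_jz_j(e)^2\le\|e\|^2/k.\tag{6}$$

Let $\mathcal C=\{y:40m\ge y_1\ge\dots\ge y_n\ge0\}$ and $t_j=1+z_j$. On $\mathcal C$,
$$0\le q^a_j\le d_j<t_j,\qquad\sum_j\Big(\frac{d_j}{t_j}\Big)^2\le\sum_j\frac{d_j}{t_j}\le\sum_j\ln\frac{t_j}{t_{j+1}}\le\ell.\tag{7}$$
With $A=1200$, define on $\mathcal C$
$$Q_a=\sum_{j\le m}\frac{(q^a_j)^2+(q^a_j-1)_+^2}{t_j},\qquad S=\sum_{j\le m}\frac{(d_j-4)_+^2}{t_j},\qquad W=\sum_{j\le m}\frac{(d_j-4)_+^2}{1+d_j},$$
$$\varphi_a=AQ_a+W-S-z_1.$$
By Fact 2, $Q_a$, $S$ and $W$ are convex. The pair is
$$f_a(x)=\min_{y\in\mathcal C}\Big\{\varphi_a(y)+\frac L2\|x-y\|^2\Big\},\qquad L=C_2k\sqrt\ell,\qquad\mu_0=\frac1{120km^2},$$
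where $C_2$ is a large absolute constant. Denote the minimizer by $y^a(x)$.

**(Part II) Smoothness, weak convexity and diversity.** By Fact 2, the second derivative of the $j$th term of $S$ in direction $e$ is at most $2(|z_j(e)|+|z_{j+1}(e)|)^2$. By (6), $\varphi_a$ is $(8/k)$-weakly convex. Fact 1 shows that $f_a$ is $L$-smooth and $\nu_0$-weakly convex, with $\nu_0=16/k$.

The $j$th term of $Q_a$ has partial derivatives of size at most $4d_j/t_j$ in $q^a_j$ and $2d_j/t_j$ in $z_j$. By (6) and (7), $\|\nabla Q_a\|\le14\sqrt{k\ell}$. Hence
$$\|\nabla\varphi_1-\nabla\varphi_2\|\le h:=28A\sqrt{k\ell}.$$
For large $C_2$, Fact 1 gives
$$\|y^1(x)-y^2(x)\|\le2h/L\le(32k)^{-1/2}.\tag{8}$$
It also gives $\|\nabla f_a(0)\|\le2/\sqrt k$. So condition (b) holds with $\delta_0=2h$.

**(Part III) The average is convex.** Define
$$\mathcal D=\big\{(y^1,y^2)\in\mathcal C^2:\|y^1-y^2\|^2\le1/(32k)\big\},$$
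$$\Xi(y^1,y^2)=p_1\varphi_1(y^1)+p_2\varphi_2(y^2)+\frac{p_1p_2L}2\|y^1-y^2\|^2.$$
By (8),
$$f(x)=\min_{(y^1,y^2)\in\mathcal D}\Big\{\Xi(y^1,y^2)+\frac L2\|x-p_1y^1-p_2y^2\|^2\Big\}.$$
It suffices to prove that $\Xi$ is convex on the convex set $\mathcal D$. Along any segment, $\Xi$ is continuously differentiable and piecewise smooth. We bound half its second derivative on each piece, in a direction $(e^1,e^2)$. Put $e=e^1-e^2$.

Fix $j$ and omit this index. The $j$th term of $S$ contributes only where $d(y^1)>4$ or $d(y^2)>4$, so consider such a point. By (6), each of $q^1$, $q^2$ and $z$ differs by at most $1/2$ between $y^1$ and $y^2$. Thus $q^1(y^1)+q^2(y^2)>7/2$. By symmetry, assume $q^1(y^1)>1$. Put
$$T_a=1+z(y^a),\qquad\zeta_a=z(e^a)/T_a,$$
$$\alpha_a=q^a(e^a)-q^a(y^a)\zeta_a,\qquad\eta_a=d(e^a)-(d(y^a)-4)\zeta_a.$$
Note that $T_a\ge1$ and $2/3\le T_1/T_2\le3/2$.

By Fact 2, the $j$th terms of $Q_1$ and $Q_2$ contribute at least
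$$\frac A3\Big(\frac{\alpha_1^2+(\alpha_1+\zeta_1)^2}{T_1}+\frac{\alpha_2^2}{T_2}\Big)\ge\frac A{9T_1}\big(\alpha_1^2+\alpha_2^2+\zeta_1^2\big).\tag{9}$$
The two copies of the $j$th term of $S$ subtract at most
$$\frac23\Big(\frac{\eta_1^2}{T_1}+\frac{\eta_2^2}{T_2}\Big)\le\frac5{3T_1}\max_a\eta_a^2.\tag{10}$$

To compare these quantities, use the identities
$$\begin{aligned}\eta_1&=\alpha_1+\alpha_2+q^2(e)+\big[q^2(y^2)\zeta_2-q^2(y^1)\zeta_1\big]+4\zeta_1,\\ \eta_2&=\alpha_1+\alpha_2-q^1(e)-\big[q^1(y^2)\zeta_2-q^1(y^1)\zeta_1\big]+4\zeta_2.\end{aligned}$$
We have $T_2(\zeta_2-\zeta_1)=-z(e)+(T_1-T_2)\zeta_1$, so
$$T_2|\zeta_2-\zeta_1|\le|z(e)|+\tfrac12|\zeta_1|.$$
Since $0\le q^a(y^2)\le T_2$, each bracket is at most $|z(e)|+|\zeta_1|$ in absolute value. Also $|\zeta_2|\le|z(e)|+\frac32|\zeta_1|$. For both values of $a$, therefore,
$$|\eta_a|\le|\alpha_1|+|\alpha_2|+7|\zeta_1|+|q^1(e)|+|q^2(e)|+5|z(e)|.$$
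The squares of these coefficients sum to 78. By Cauchy–Schwarz, (10) is at most
$$\frac{130}{T_1}\big(\alpha_1^2+\alpha_2^2+\zeta_1^2+q^1(e)^2+q^2(e)^2+z(e)^2\big).$$
Since $A/9>130$, (9) absorbs the first three terms. By (6), the other terms sum over $j$ to at most $130\cdot17k\|e\|^2$. The quadratic term of $\Xi$ contributes at least $L\|e\|^2/9$, which is larger for large $C_2$. Hence $\Xi$ is convex, and condition (a) holds.

**(Part IV) Alternation.** Let $(2j-1)k\le i\le2jk$ with $j\le m$ and $i\not\equiv a\pmod2$, and let $x\in\mathcal V_i$. Let $y$ minimize the objective defining $f_a(x)$ over $\mathcal C\cap\mathcal V_i$. We show that $y$ is optimal over all of $\mathcal C$.

Every point of $\mathcal C$ is a point of $\mathcal C\cap\mathcal V_i$ plus a nonnegative combination of indicator vectors $e=\mathbf 1_{\{i+1,\dots,l\}}$. The objective is convex and $y-x\in\mathcal V_i$. It is therefore enough to prove $\langle\nabla\varphi_a(y),e\rangle\ge0$ for each such $e$.

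The only negative consecutive difference of $e$ is at index $i$, so $q^a_{j'}(e)\ge0$ for all $j'$. Also $z_{j'}(e)=0$ for $j'\le j$. For $j'>j$ we have $d_{j'}(y)=q^a_{j'}(y)=0$, so the terms with these indices have zero gradient at $y$.

It follows that $Q_a$ has nonnegative derivative along $e$, that $z_1$ is constant along $e$, and that only the $j$th term of $W-S$ contributes. At $y$ we have $t_j=1+d_j$. The derivative of that term is then
$$z_{j+1}(e)\,\frac{(d_j-4)_+^2}{(1+d_j)^2}\ge0.$$
Thus $y^a(x)=y\in\mathcal V_i$, and $\nabla f_a(x)=L(x-y)\in\mathcal V_i$.

List the integers in the intervals $[(2j-1)k,\,2jk]$ as $i_1<\dots<i_R$, where $R=m(k+1)$. Since $k$ is odd, $i_r\equiv r\pmod2$. This proves condition (c).

**(Part V) The gap.** Let $\varphi=p_1\varphi_1+p_2\varphi_2$. On $\mathcal C$,
$$A(p_1Q_1+p_2Q_2)\ge\frac A6\sum_j\frac{d_j^2}{t_j}\ge S.$$
Also $(d-4)_+^2/(1+d)\ge d-9$ for $d\ge0$. Wherever $z_{m+1}=0$, we therefore have $\varphi\ge W-\sum_jd_j\ge-9m$.

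Let $x\in\mathcal V_{i_{R-1}}$. By Part IV, both minimizers $y^a=y^a(x)$ lie in $\mathcal V_{i_R}$, where $z_{m+1}=0$. Since $\varphi_1-\varphi_2$ is $h$-Lipschitz,
$$f(x)\ge\Xi(y^1,y^2)\ge-9m+p_1p_2\Big(\frac L2\|y^1-y^2\|^2-h\|y^1-y^2\|\Big)\ge-9m-\frac{h^2}{8L}.$$
For large $C_2$ this is at least $-10m$, because $\sqrt\ell\le2m$.

At the constant vector with entries $40m$, we have $f\le-40m$ and $\frac{\mu_0}2\|\cdot\|^2\le20m$. So condition (d) holds with $\gamma=10m$. Substituting the values of $\mu_0$, $L$, $\nu_0$, $\delta_0$ and $\gamma$ gives the three stated ratios. ∎

## Appendix G: Proof of Proposition 4

Put $\mu_0=1$, $n=R-1+b$, $i_r=r$ and $v_i=(1-1/b)^{i-1}$. In both constructions, $v$ minimizes $f+\frac12\|\cdot\|^2$. By strong convexity, condition (d) holds with
$$\gamma=\frac12\sum_{i=R}^nv_i^2\gtrsim b\,e^{-4R/b}.$$

**(Part I) The convex pair.** Let $G_i=\sum_{j=i}^nv_j\le bv_i$. For $i<n$, define a convex function $\phi_i$ by
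$$\phi_i'(s)=G_{i+1}\min\{1,\ bs_+/v_i\}.$$
It is $b^2$-smooth. Put
$$f_a(x)=-G_1x_1+\frac1{p_a}\sum_{i\equiv a\ (\mathrm{mod}\ 2)}\phi_i(x_i-x_{i+1}).$$
These functions are convex and $6b^2$-smooth, and they satisfy (c). Since $v_i-v_{i+1}=v_i/b$, the $i$th partial derivative of $f+\frac12\|\cdot\|^2$ at $v$ is $v_i-G_i+G_{i+1}=0$, where $G_{n+1}=0$. Condition (b) holds with $\delta_0=6(\sum_iG_i^2)^{1/2}\le6b^{3/2}$.

**(Part II) The non-convex pair.** Put $g_i=2bv_i$ and $r_i=v_i/(16b)$. Define
$$\psi_i(x)=\sum_{j=i}^n\big(v_jx_j+v_j^2/2\big)-g_ix_i\quad(i\le n),\qquad\psi_{n+1}=0,$$
$$\Theta(x)=\max_\pi\sum_{i\le n}\big(\pi_i\psi_i(x)-v_i^2\pi_i^2/16\big),\qquad f(x)=\Theta(x)-\langle v,x\rangle,$$
where $\pi$ ranges over probability vectors on $\{1,\dots,n+1\}$.

The function $\Theta$ is convex and nonnegative. Since $\sum_{j\ge i}v_j^2\le bv_i^2$, we have $\psi_i(v)<0$ for $i\le n$, so $\Theta(v)=0$. Hence $v$ minimizes $f+\frac12\|\cdot\|^2$. At the optimal $\pi$,
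$$-\partial_if=g_i\pi_i+v_i\sum_{j>i}\pi_j\in[0,g_i].\tag{11}$$
The linear map from $(v_i\pi_i)_{i\le n}$ to $\nabla\Theta$ is a geometric convolution of norm at most $b$, minus $2b$ times the identity. The penalty is $\frac18$-strongly convex in these variables. So $f$ is $72b^2$-smooth.

We claim that
$$x_j\le2r_j\ \text{ and }\ x_i\ge0\text{ for all }i>j\quad\Longrightarrow\quad\nabla f(x)\in\mathcal V_j.\tag{12}$$
Indeed, for $j'>j$ we then have $\psi_j-\psi_{j'}\ge v_j^2/2-2g_jr_j=v_j^2/4$. This exceeds the marginal penalty on $\pi_j$, which is at most $v_j^2/8$. So $\pi_{j'}=0$, and (11) proves the claim. In particular, $\|\nabla f(0)\|\le2b$.

Define
$$\mathcal B_i=\{x:x_j\ge2r_j\text{ for }j<i,\ \ x_j=0\text{ for }j\ge i\},$$
$$H_i(x)=\chi\big(12\operatorname{dist}(x,\mathcal B_i)^2/r_i^2\big)\,\big[f(x)-f(x-x_ie_i)\big],$$
where $e_i$ is the $i$th coordinate vector. The support of $H_i$ lies within $r_i/2$ of $\mathcal B_i$, so these supports are pairwise disjoint.

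On that support, the bracket is $\mathcal O(g_ir_i)$ and its gradient is $\mathcal O(g_i+b^2r_i)=\mathcal O(g_i)$. The cutoff has gradient $\mathcal O(1/r_i)$ and is $\mathcal O(1/r_i^2)$-smooth. Thus $\|\nabla H_i\|\lesssim b$, and $H_i$ is $\mathcal O(b^2)$-smooth. With congruences modulo 2, put
$$f_a=f-\sum_{i\equiv a}H_i+\frac{1-p_a}{p_a}\sum_{i\not\equiv a}H_i.$$
Then $p_1f_1+p_2f_2=f$. Conditions (a) and (b) hold with $L,\nu_0\lesssim b^2$ and $\delta_0\lesssim b$.

For (c), let $i\equiv a$ and $x\in\mathcal V_{i-1}$. If $x\in\mathcal B_i$, then $f_a(x')=f(x'-x'_ie_i)$ for $x'$ near $x$. By (12) with $j=i$, we get $\nabla f_a(x)\in\mathcal V_{i-1}$.

If $x\notin\mathcal B_i$, apply (12) to the last $j<i$ with $x_j<2r_j$. This gives $\nabla f(x)\in\mathcal V_{i-1}$. For $l\ge i$, the bracket in $H_l$ and its gradient both vanish at $x$. For $l<i$, the point $x-x_le_l$ also lies in $\mathcal V_{i-1}\setminus\mathcal B_i$, and the projection of $x$ onto $\mathcal B_l$ lies in $\mathcal V_{i-1}$. So every $\nabla H_l(x)$ lies in $\mathcal V_{i-1}$, which proves (c). ∎

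## Appendix H: Proof of Theorem 2

The upper bound is Theorem 1. Write $K^*=K^*(\varepsilon)$, and let $c>0$ be a small absolute constant.

Propositions 2 and 4(1) give
$$K^*+3\ge\frac b4\ln\frac D{C'b^2}\qquad\text{for integers }2\le b\le c\sqrt\kappa,$$
with an absolute constant $C'$. Taking $b=2$ shows that $K^*\ge1$, so additive constants can be absorbed from now on. Taking $b=\lfloor c\min\{\sqrt D,\sqrt\kappa\}\rfloor$ gives
$$K^*\gtrsim\min\{\sqrt D,\sqrt\kappa\}\,\ln(2+D/\kappa).\tag{13}$$
This proves $K^*\gtrsim\bar K$ whenever $J\le2/c$, and in particular when $\nu\le\mu$.

Now let $J>2/c$, and recall that $\kappa\ge\nu/\mu=J^2-1$. Proposition 4(2), with $b=\lfloor c\min\{D,J\}\rfloor$, gives in the same way
$$K^*\gtrsim\min\{D,J\}\,\ln(2+D/J).$$
This is $\gtrsim\bar K$ if $D\le J$. It is also $\gtrsim\bar K$ if $\nu=\beta$, since then $J\asymp\sqrt\kappa$.

For the general case, put
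$$D'=cD/\Lambda,\qquad\kappa'=c\kappa/\Lambda,\qquad m=\big\lfloor\min\{cJ,\ D',\ \sqrt{\kappa'}\}\big\rfloor.$$
If $m\ge1$, let $k$ be the largest odd integer not exceeding $\min\{\sqrt{D'/m},\ \sqrt{\kappa'}/m\}$. Since $\ell\lesssim\Lambda$, the pair of Proposition 3 satisfies the hypotheses of Proposition 2. Hence
$$K^*\gtrsim\min\big\{D/\Lambda,\ \sqrt{JD/\Lambda},\ \sqrt{\kappa/\Lambda}\big\}.\tag{14}$$
If $m=0$, the right side is $\mathcal O(1)$, and (14) follows from $K^*\ge1$.

If $D\ge\kappa$, then $\ln(2+JD/\kappa)\lesssim\Lambda\ln(2+D/\kappa)$, and (13) gives $K^*\gtrsim\bar K/\Lambda$. If $D<\kappa$, then $\bar K\lesssim\min\{D,\sqrt{JD},\Lambda\sqrt\kappa\}$, and (14) gives $K^*\gtrsim\bar K/\Lambda^{3/2}$. ∎
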